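# A Short Proof of the Coreset Theorem for Radial Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tukan, Zhou, Maalouf, Rus, Braverman and Feldman (2023) gave a sampling algorithm whose output approximates the radial basis function (*RBF*) loss of a data set on every query in a ball. We give a short, self-contained proof of their theorem, for their sampling distribution and with a smaller sample size. A Gaussian is an average of cosines, so the error on every query is at most twice the average error on a cosine. Jensen's inequality then reduces the theorem to a Chernoff calculation for one sum of real random variables. The proof needs no VC dimension, net, symmetrization, martingale or vector-valued concentration inequality. We then recover their theorems for *RBF* networks and for the Laplacian loss, with sizes that depend on neither the dimension nor the number of points.

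## 1. Introduction

A radial basis function neural network (*RBFNN*) computes a linear combination of Gaussians $p\mapsto e^{-\|p-x\|^2}$, one for each center $x$. Training such a network requires summing these Gaussians over the data for many centers, which are not known in advance.

**Coresets.** A coreset replaces the data by a small weighted subset that preserves all of these sums up to a factor of $1\pm\varepsilon$. Suppose that the data lie in the unit ball of $\mathbb R^d$ and the centers lie in the ball of radius $R\ge1$. The main theorem of Tukan et al. (2023), titled "Coreset for *RBF*", states that their algorithm returns a coreset with probability at least $1-\delta$ from

$$
O\!\left(\frac{e^{12R^2}R^2d^{1.5}}{\varepsilon^2}\Big(R^2+\log d+\log\frac1\delta\Big)\right)\tag{1}
$$

samples. The case of a single center is routine. The difficulty is that one sample must serve infinitely many centers.

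**The aim of this paper is to handle all centers with the calculation that one would use for a single center.**

### 1.1 Our Contributions

(i) We prove the *RBF* coreset theorem from first principles, with $112\,e^{8R^2}d^{1.5}\varepsilon^{-2}\ln(2/\delta)$ in place of (1). The whole proof consists of Claim 3.1 and Theorem 3.2.

(ii) The same proof shows that sampling in proportion to the input weights removes the dependence on $d$. The guarantee for *RBFNNs* follows; see Section 4.

(iii) We extend the argument to the Laplacian loss on all of $\mathbb R^d$, where $O(\varepsilon^{-2}\log(2/\delta))$ samples suffice; see Theorem 3.4.

### 1.2 Related Work

Tukan et al. (2023) compare the Gaussian loss with an $\ell_1$-regression loss, bound the sensitivities of the latter, and apply the sensitivity sampling theorem of Braverman et al. (2016), which rests on VC theory. That theorem requires order $t\varepsilon^{-2}(d'\log t+\log(1/\delta))$ samples, where $t$ bounds the total sensitivity and $d'$ is a VC dimension. The factor $d'$ does not appear in (1), and our proof confirms that it is not needed. Alishahi and Phillips (2024) give a version of sensitivity sampling that uses Rademacher complexity and McDiarmid's inequality instead.

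**On kernel density estimates.** The closest earlier arguments concern additive error for kernel sums. Joshi et al. (2011) use VC theory. The simplest argument we know embeds the points in a reproducing kernel Hilbert space, bounds the expected error of the sample mean there, and applies McDiarmid's inequality; see Lopez-Paz et al. (2015, Theorem 1) and the account in Phillips and Tai (2018). Since the Gaussian is bounded below on bounded sets, this already yields dimension-free *RBF* coresets by sampling in proportion to the weights. We claim no novelty for their existence. For the distribution of Tukan et al., that argument falls short of (1) unless a stronger concentration inequality is used; see Section 5.

**On the ingredients.** Bounding the uniform error of a kernel estimate by the integrated error of the empirical characteristic function goes back to Parzen (1962). The product-of-cosines form of a kernel is familiar from random Fourier features (Rahimi and Recht, 2007). Applying Jensen's inequality to the exponential moment of an average of dependent sums is a device of Hoeffding (1963, Section 5). Our contribution is to combine these so that they replace both the uniform convergence theorem and the concentration theorem.

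## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $P$ is a set of $n$ points in the unit ball of $\mathbb R^d$, and $\varepsilon,\delta\in(0,1)$. The weights $w:P\to(0,\infty)$ have sum $W$. Points of weight zero can be discarded.

**Definition 2.1 ($\varepsilon$-coreset).** Let $X\subseteq\mathbb R^d$ and $f:P\times X\to(0,\infty)$. A subset $S\subseteq P$ with weights $v:S\to(0,\infty)$ is an *$\varepsilon$-coreset for $f$ on $X$* if, for every $x\in X$,

$$
\Big|\sum_{p\in S}v(p)f(p,x)-\sum_{p\in P}w(p)f(p,x)\Big|\le\varepsilon\sum_{p\in P}w(p)f(p,x).
$$

> **Algorithm 1: Sample$(P,w,\mu,m)$**
>
> **Input:** a weighted set $(P,w)$, a probability distribution $\mu$ on $P$, and a sample size $m$.
>
> 1. Draw $p_1,\dots,p_m$ independently from $\mu$.
> 2. Give the $i$th draw the weight $w(p_i)/(m\mu(p_i))$, adding the weights of repeated points.
>
> **Return** the resulting weighted set $(S,v)$.

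**Definition 2.2 (Admissible distribution).** The distribution $\mu$ is *$T$-admissible* if $\mu(p)\ge w(p)/(TW)$ for every $p\in P$. In particular, $w/W$ is $1$-admissible.

**The algorithm of Tukan et al.** Their procedure Coreset$(P,w,R,m)$ lifts each point to $q_p=(\|p\|^2,-2p,1)\in\mathbb R^{d+2}$. It computes the $\ell_1$-SVD of the lifted points, which by definition supplies an invertible matrix $A$ (their $DV^T$) with

$$
\|Az\|\le\sum_{p\in P}w(p)|q_p^Tz|\le\sqrt{d+2}\,\|Az\|\qquad\text{for all }z\in\mathbb R^{d+2}.\tag{2}
$$

It then runs Algorithm 1 with

$$
\mu(p)\ \propto\ \frac{w(p)}W+w(p)\,\|q_p^TA^{-1}\|_1.\tag{3}
$$

Their pseudocode omits the factor $w(p_i)$ in step 2, while their Theorem A.3, which their proof invokes, includes it. The two agree for unit weights. We follow Theorem A.3, since the factor is necessary in general: for $w\equiv2$, the sample would otherwise estimate half of the loss.

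## 3. Method

**Overview of the proof.** For $h:P\to\mathbb R$, write

$$
\Delta(h):=\frac1W\Big(\sum_{p\in S}v(p)h(p)-\sum_{p\in P}w(p)h(p)\Big)
$$

for the error of Algorithm 1 on $h$. This is linear in $h$. We bound the exponential moment of $\Delta(h)$ for one fixed $h$, and then average that bound over cosines. The symbol $\mathbb E_S$ denotes expectation over the sample.

### 3.1 Analysis

#### 3.1.1 One fixed function

We begin with the usual Chernoff calculation.

**Claim 3.1.** *Let $\mu$ be $T$-admissible, let $h:P\to[-1,1]$, and let $|\lambda|\le1/T$. Then $\mathbb E_S\,e^{\lambda m\Delta(h)}\le e^{m\lambda^2T}$.*

*Proof.* The variables $Y_i:=w(p_i)h(p_i)/(W\mu(p_i))$ are independent, and $m\Delta(h)=\sum_i(Y_i-\mathbb EY_i)$. We have $|Y_i|\le T$ and $\mathbb E|Y_i|\le1$, so $\mathbb EY_i^2\le T$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\mathbb Ee^{\lambda Y_i}\le1+\lambda\mathbb EY_i+\lambda^2T\le e^{\lambda\mathbb EY_i+\lambda^2T}.
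$$

Multiplying over $i$ gives the claim. ∎

#### 3.1.2 All queries at once

**Theorem 3.2 (Coreset for *RBF*).** *Let $R\ge1$, $X=\{x\in\mathbb R^d:\|x\|\le R\}$ and $f(p,x)=e^{-\|p-x\|^2}$. If $\mu$ is $T$-admissible and*

$$
m\ge\frac{16\,T\,e^{2(R+1)^2}}{\varepsilon^2}\ln\frac2\delta,
$$

*then Algorithm 1 returns an $\varepsilon$-coreset for $f$ on $X$ with probability at least $1-\delta$. In particular, this holds for* Coreset$(P,w,R,m)$ *whenever $m\ge112\,e^{8R^2}d^{1.5}\varepsilon^{-2}\ln(2/\delta)$.*

*Proof.* **Removing the query.** Let $g\sim N(0,2I_d)$, so that $\mathbb E_g\cos(g^Tz)=e^{-\|z\|^2}$ and $\mathbb E_g\sin(g^Tz)=0$ for all $z$. Put $h_g(z):=\cos(g^Tz+\pi/4)$. Since $2h_g(p)h_g(x)=\cos(g^T(p-x))-\sin(g^T(p+x))$, we have

$$
f(p,x)=2\,\mathbb E_g\big[h_g(p)h_g(x)\big].\tag{4}
$$

By linearity of $\Delta$, every $x$ satisfies

$$
|\Delta(f(\cdot,x))|=2\,\big|\mathbb E_g[\Delta(h_g)\,h_g(x)]\big|\le2Z,\qquad\text{where }Z:=\mathbb E_g|\Delta(h_g)|.
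$$

The quantity $Z$ does not depend on $x$. For $x\in X$ we have $\|p-x\|\le R+1$, so $\sum_pw(p)f(p,x)\ge We^{-(R+1)^2}$. Hence $(S,v)$ is an $\varepsilon$-coreset as soon as $Z\le\eta:=\frac\varepsilon2e^{-(R+1)^2}$.

**Bounding $Z$.** Let $\lambda:=\eta/(2T)$. Jensen's inequality, the bound $e^{|u|}\le e^u+e^{-u}$, and Claim 3.1 give

$$
\mathbb E_S\,e^{\lambda mZ}\le\mathbb E_g\,\mathbb E_S\,e^{\lambda m|\Delta(h_g)|}\le2e^{m\lambda^2T}.
$$

By Markov's inequality,

$$
\Pr[Z>\eta]\le2e^{m\lambda^2T-m\lambda\eta}=2e^{-m\eta^2/(4T)}\le\delta.
$$

**The distribution (3).** Summing the upper bound in (2) over the $d+2$ columns $z$ of $A^{-1}$ gives $\sum_pw(p)\|q_p^TA^{-1}\|_1\le(d+2)^{1.5}$. The right side of (3) therefore sums to at most $1+(d+2)^{1.5}\le7d^{1.5}$, so $\mu$ is $7d^{1.5}$-admissible. Finally, $2(R+1)^2\le8R^2$. ∎

Since $\ln(2/\delta)\le R^2+\ln(1/\delta)$, this sample size is within (1) for all $R,d,\varepsilon,\delta$. This completes the proof of the main theorem of Tukan et al. The remaining results are extensions.

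**Remark 3.3 (Dependence on $R$).** The factor $e^{2(R+1)^2}$ can be lowered to $e^{8R}$ by scaling points and queries in opposite directions, as is done for attention coresets (see, e.g., Cohen, 2026). Let $\tilde h_g(p):=e^{-(R-1)(1-\|p\|^2)}h_g(\sqrt R\,p)$, which lies in $[-1,1]$. By (4),

$$
\tilde f(p,x):=2\,\mathbb E_g\big[\tilde h_g(p)h_g(x/\sqrt R)\big]=e^{1-R-\|p\|^2+2p^Tx-\|x\|^2/R}\ge e^{-4R}
$$

on $P\times X$. The ratio $\tilde f/f$ depends only on $x$, so the two losses have the same coresets. The proof above applies to $\tilde f$ with $Z=\mathbb E_g|\Delta(\tilde h_g)|$ and $\eta=\frac\varepsilon2e^{-4R}$.

**The Laplacian loss.** For this loss, Tukan et al. allow arbitrary queries and state the size $O\big(\sqrt n\,d^{1.25}\varepsilon^{-2}(\log n+\log d+\log(1/\delta))\big)$. Averaging removes both $n$ and $d$. The proof is in Appendix A.

**Theorem 3.4 (Coreset for the Laplacian loss).** *If $\mu=w/W$ and $m\ge8e^{14}\varepsilon^{-2}\ln(4/\delta)$, then Algorithm 1 returns an $\varepsilon$-coreset for $e^{-\|p-x\|}$ on $\mathbb R^d$ with probability at least $1-\delta$.*

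## 4. Radial Basis Function Networks

Let $y:P\to\mathbb R$ be labels and let $\phi(p)=\sum_{i=1}^L\alpha_ie^{-\|p-c_i\|^2}$ be a network. Theorem 4.1 of Tukan et al. concerns the cross term $\sum_py(p)\phi(p)$ of the squared loss. Following their proof, we split the data by the sign of the label:

$$
P^\pm:=\{p\in P:\pm y(p)>0\},\qquad\phi^\pm(x):=\sum_{p\in P^\pm}|y(p)|\,e^{-\|p-x\|^2}.
$$

Run Algorithm 1 on each of $(P^+,|y|)$ and $(P^-,|y|)$, with $\mu\propto|y|$ and $m=\lceil16e^{8R^2}\varepsilon^{-2}\ln(2/\delta)\rceil$. Let $\gamma^\pm(x)$ be the resulting estimates of $\phi^\pm(x)$, where an empty part has estimate zero.

**Theorem 4.1.** *With probability at least $1-2\delta$, every network with centers $\|c_i\|\le R$ satisfies*

$$
\Big|\sum_{p\in P}y(p)\phi(p)-\sum_{i=1}^L\alpha_i\big(\gamma^+(c_i)-\gamma^-(c_i)\big)\Big|\le\varepsilon\sum_{i=1}^L|\alpha_i|\big(\phi^+(c_i)+\phi^-(c_i)\big).
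$$

*Proof.* Apply Theorem 3.2 with $T=1$ to each part. With probability at least $1-2\delta$, both inequalities $|\gamma^\pm-\phi^\pm|\le\varepsilon\phi^\pm$ hold throughout $X$. Since $\sum_py(p)\phi(p)=\sum_i\alpha_i(\phi^+(c_i)-\phi^-(c_i))$, the triangle inequality finishes the proof. ∎

The statement of Tukan et al. displays one weighted set for the positive $\alpha_i$ and another for the negative $\alpha_i$. To obtain that form, take both to be the union of our two samples, with each weight carrying the sign of its label.

## 5. Advantages of our Proof

**Compared with sensitivity sampling.** There is no comparison with a regression loss, no sensitivity bound and no range space. The only facts used without proof in Claim 3.1 and Theorem 3.2 are the characteristic function of a Gaussian, the inequalities of Jensen and Markov, and elementary properties of $\exp$ and $\cos$. The proof also shows that the guarantee comes from the first term of (3), and that the $\ell_1$-SVD can be omitted.

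**Compared with the Hilbert space argument.** That argument needs a feature space, an expectation bound, and a concentration theorem for the norm of a sum of random vectors. Under a $T$-admissible distribution, changing one draw can move the sample mean by order $T/m$. McDiarmid's inequality therefore gives a sample size of order $T^2\varepsilon^{-2}\log(1/\delta)$ for fixed $R$, which means $d^3$ where (1) has $d^{1.5}$. A Bernstein inequality in Hilbert space, such as that of Pinelis (1994), recovers the linear dependence on $T$, but the work then lies in proving that inequality. In our proof, the concentration theorem is replaced by one use of Jensen's inequality, and the linear dependence comes from $\mathbb EY_i^2\le T$.

## 6. Conclusion and Future Work

The *RBF* coreset theorem follows from averaging a scalar Chernoff bound over the frequencies of the Gaussian. The same idea gives the network and Laplacian theorems. We have not optimized the constants. A natural next question is the best coefficient of $R$ in the exponent of Remark 3.3 when the sampling distribution may depend on the data.

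## A. Proof of Theorem 3.4

The Laplacian loss has no positive lower bound on $\mathbb R^d$, so distant queries need an expansion whose coefficients decay with the loss. We first adapt the averaging step to square-integrable coefficients.

**Lemma A.1.** *Let $B\ge1$ and let $\theta$ be a random parameter. Suppose that for all $p\in P$ and $x\in X$,*

$$
f(p,x)=\mathbb E_\theta[h_\theta(p)b_\theta(x)],\qquad|h_\theta(p)|\le1,\qquad\big(\mathbb E_\theta\,b_\theta(x)^2\big)^{1/2}\le B\min_{q\in P}f(q,x).
$$

*If $\mu=w/W$ and $m\ge4B^2\varepsilon^{-2}\ln(2/\delta)$, then Algorithm 1 returns an $\varepsilon$-coreset for $f$ on $X$ with probability at least $1-\delta$.*

*Proof.* Put $Z:=(\mathbb E_\theta\,\Delta(h_\theta)^2)^{1/2}$. By Cauchy–Schwarz, $|\Delta(f(\cdot,x))|\le BZ\min_qf(q,x)$, so it suffices that $Z\le\eta:=\varepsilon/B$.

The function $u\mapsto\cosh\sqrt u$ has nonnegative Taylor coefficients, so it is convex on $[0,\infty)$. With $\lambda:=\eta/2$, Jensen's inequality and Claim 3.1 give

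$$
\mathbb E_S\cosh(\lambda mZ)\le\mathbb E_\theta\,\mathbb E_S\cosh(\lambda m\Delta(h_\theta))\le e^{m\lambda^2}.
$$

Hence $\Pr[Z>\eta]\le2e^{m\lambda^2-m\lambda\eta}=2e^{-m\eta^2/4}\le\delta$. ∎

*Proof of Theorem 3.4.* Let $f(p,x)=e^{-\|p-x\|}$. We verify the hypothesis of Lemma A.1 with $B=\sqrt2\,e^7$ on each of two sets that cover $\mathbb R^d$. Applying the lemma to each with failure probability $\delta/2$ proves the theorem.

**Queries with $\|x\|\le6$.** Let $g=G/|\xi|$, where $G\sim N(0,I_d)$ and $\xi\sim N(0,1)$ are independent. Then $g^Tz$ is distributed as $\|z\|$ times a standard Cauchy variable. Thus $\mathbb E_g\cos(g^Tz)=e^{-\|z\|}$ and $\mathbb E_g\sin(g^Tz)=0$, and (4) holds for the Laplacian loss with this $g$. Take $b_g=2h_g$. Then $\mathbb E_g\,b_g(x)^2=2$, while $f(p,x)\ge e^{-7}$.

**Queries with $r:=\|x\|>6$.** Define vectors in $\mathbb R^{d+1}$ by

$$
\hat p:=\frac{(p,\|p\|^2)}{\sqrt2},\qquad z:=\frac{\sqrt2\,(2x,-1)}{r^2}.
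$$

They satisfy $\|\hat p\|\le1$, $\|z\|\le3/r$ and $\|p-x\|^2=r^2(1-\hat p^Tz)$. Therefore $f(p,x)=F(\hat p^Tz)$, where

$$
F(u):=e^{-r\sqrt{1-u}}=e^{-r}e^{r(1-\sqrt{1-u})}=\sum_{k\ge0}a_ku^k\qquad(|u|<1).
$$

The coefficients $a_k$ depend on $r$. They are nonnegative because the Taylor coefficients of $1-\sqrt{1-u}$ are.

We now pick a random term of this series, as in Kar and Karnick (2012). Let $\theta=(k,G_1,\dots,G_k)$, where $k\ge0$ has probability $2^{-k-1}$ and the $G_j\sim N(0,I_{d+1})$ are independent. Set

$$
h_\theta(p):=\prod_{j=1}^k\|\hat p\|\operatorname{sgn}(G_j^T\hat p),\qquad b_\theta(x):=2^{k+1}a_k\prod_{j=1}^k\sqrt{\pi/2}\;G_j^Tz.
$$

Then $|h_\theta(p)|\le1$, and $h_\theta$ does not depend on $x$. Splitting $z$ into its components along and orthogonal to $\hat p$ gives the standard identity

$$
\mathbb E\big[\|\hat p\|\operatorname{sgn}(G_j^T\hat p)\,G_j^Tz\big]=\sqrt{2/\pi}\;\hat p^Tz.
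$$

Since $a_k\ge0$ and $\sqrt\pi\,\|z\|\le6/r<1$,

$$
\mathbb E_\theta\,b_\theta(x)^2=2\sum_{k\ge0}a_k^2\big(\sqrt\pi\,\|z\|\big)^{2k}\le2F(6/r)^2\le2e^{2(6-r)},
$$

where the last step uses $\sqrt{1-u}\ge1-u$ on $[0,1]$. In particular, $h_\theta(p)b_\theta(x)$ is integrable, and conditioning on $k$ gives

$$
\mathbb E_\theta[h_\theta(p)b_\theta(x)]=\sum_{k\ge0}a_k(\hat p^Tz)^k=f(p,x).
$$

Finally, $f(p,x)\ge e^{-r-1}$ for every $p\in P$, so $B=\sqrt2\,e^7$ is valid here as well. ∎
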